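# The Best Constant in the Diversity Bound for Ordered Wishart Eigenvalues Is #P-Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract**—The error probability of beamforming over an i.i.d. Rayleigh Multiple-Input Multiple-Output (MIMO) channel is governed by the Laplace transform of a weighted sum of the ordered eigenvalues of a Wishart matrix. Park and Ayanoglu bounded this transform by an explicit power of the signal-to-noise ratio times an unspecified constant. In this letter, we prove that the best such constant is #P-hard to compute exactly when the numbers of antennas are part of the input. This holds even for square channels whose weights take only the values 0, 1, and one further polynomially bounded integer. The transform at finite signal-to-noise ratio is #P-hard as well. Under randomized reductions, the constant is also hard on average over uniformly random integer weights. The proof uses the weights to merge eigenvalues into clusters, and then interpolates in the exponent of the Vandermonde factor to reach a permanent. The results concern exact evaluation with many nonzero weights, and do not preclude approximation.

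## I. Introduction

Beamforming based on the singular value decomposition turns a MIMO channel into parallel subchannels, whose power gains are the ordered eigenvalues $\mu_1>\mu_2>\cdots$ of a Wishart matrix. At high signal-to-noise ratio $\gamma$, an error probability behaves like a constant times $\gamma^{-d}$. The exponent $d$ is the diversity order, and the constant determines the coding gain. When an error event involves one subchannel, both are known in closed form. The exponent is given in [1], [2], and the constant follows from first order expansions of the pdf of one eigenvalue [2], [3].

With coding or precoding, an error event involves many subchannels, and the Pairwise Error Probability (PEP) is bounded by $E[\exp(-\gamma\sum_j\alpha_j\mu_j)]$ with non-negative weights $\alpha_j$ [4], [5]. Park and Ayanoglu [6] bounded the marginal pdf of the eigenvalues involved, and obtained the exponent $d=(N-p+1)(M-p+1)$. Here $N$ and $M$ are the numbers of antennas, and $p$ is the index of the first nonzero weight. They left the constant unspecified. Exact marginal pdfs are given by Zanella, Chiani, and Win [7] and by Chiani and Zanella [8]. The general formula in [8] is a pseudo-determinant of a tensor, whose direct evaluation takes a factorial number of determinants. These works leave open whether the constant has an efficient formula. One might expect so, since expectations of symmetric products over the same eigenvalues reduce to a single determinant.

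Hardness is known for some related problems, such as integrating an arbitrary polynomial over a simplex [9], evaluating determinantal processes under partition constraints [10], and evaluating monomial symmetric polynomials with many distinct exponents [11]. There, a polynomial, a kernel, or a pattern of exponents is available to encode a hard instance. In our problem the distribution is fixed by the numbers of antennas, and only the weights are free. To our knowledge, no complexity lower bound was known for it.

In this letter, we show that the bound of [6] cannot be made exact at polynomial cost, unless every #P counting problem can be solved in polynomial time. The best constant is #P-hard for every fixed $|M-N|$ and $p$, already for weights in $\{0,1,h\}$ with $h$ a polynomially bounded integer (Theorem 5). It is also hard on average over integer weights (Theorem 6). We first prove that a certain average over independent exponential variables encodes the permanent. We then show that the Wishart expectation determines this average.

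## II. Problem Statement

Let $\mathbf H\in\mathbb C^{M\times N}$ have independent $\mathcal{CN}(0,1)$ entries, and put $X=\max(M,N)$, $Y=\min(M,N)$, and $\nu=X-Y$. The nonzero eigenvalues $\mu_1>\cdots>\mu_Y$ of $\mathbf{HH}^\dagger$ have the pdf $\psi(\boldsymbol\mu)e^{-\sum_j\mu_j}/C_{X,Y}$ [8], where

$$
\psi(\boldsymbol\mu)=\prod_{i}\mu_i^{\nu}\prod_{i<j}(\mu_i-\mu_j)^2,\qquad C_{X,Y}=\prod_{i=1}^Y(X-i)!\,(Y-i)!.
$$

Empty products equal 1. Define

$$
\Lambda_{X,Y}(\boldsymbol\alpha)=\int_{\mu_1>\cdots>\mu_Y>0}\psi(\boldsymbol\mu)\,e^{-\sum_j\alpha_j\mu_j}\,d\boldsymbol\mu .
$$

We omit the subscripts when they are clear. The expectation studied in [6] is

$$
P(\gamma,\boldsymbol\alpha)=E\Big[e^{-\gamma\sum_j\alpha_j\mu_j}\Big]=\frac{\Lambda(\mathbf 1+\gamma\boldsymbol\alpha)}{C_{X,Y}}. \tag{1}
$$

Introduce the gaps $g_j=\mu_j-\mu_{j+1}$, with $\mu_{Y+1}=0$, and the partial sums $A_j=\alpha_1+\cdots+\alpha_j$. Then $\sum_j\alpha_j\mu_j=\sum_jA_jg_j$. The polynomial $\psi$ is homogeneous of degree $XY-Y$ in the gaps, with non-negative integer coefficients $\psi_{\mathbf k}$. Therefore,

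$$
\Lambda(\boldsymbol\alpha)=\sum_{\mathbf k}\psi_{\mathbf k}\prod_{j=1}^Y\frac{k_j!}{A_j^{k_j+1}}. \tag{2}
$$

This holds whenever all $A_j>0$, even if some weights are negative. It follows that

$$
\tilde\Lambda(\boldsymbol\alpha)=\Lambda(\boldsymbol\alpha)\prod_{j=1}^YA_j^{XY} \tag{3}
$$

is a polynomial in $\boldsymbol\alpha$ with integer coefficients and degree less than $XY^2$. Since $\sum_{\mathbf k}\psi_{\mathbf k}\le Y^{XY}$, its values at integer points have polynomial bit length.

The next theorem is a routine extension of the first order expansions in [2], [3]. It identifies the constant that we study.

**Theorem 1.** *Let $\boldsymbol\alpha\neq\mathbf 0$ be non-negative, let $p$ be the index of its first nonzero entry, and put $d=(X-p+1)(Y-p+1)$. Then $\gamma^dP(\gamma,\boldsymbol\alpha)$ is nondecreasing in $\gamma>0$, and its limit is*

$$
\eta(\boldsymbol\alpha)=\frac{C_{X+Y-p+1,\,p-1}}{C_{X,Y}}\;\Lambda_{X-p+1,\,Y-p+1}(\alpha_p,\dots,\alpha_Y). \tag{4}
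$$

*Proof:* See Appendix A.

Thus $P\le\eta(\boldsymbol\alpha)\gamma^{-d}$, and neither the exponent nor the constant can be improved. Nothing changes if the exponential is replaced by the Gaussian tail function. Craig's formula $Q(\sqrt{2x})=\frac1\pi\int_0^{\pi/2}e^{-x/\sin^2\phi}d\phi$ and monotone convergence give

$$
\lim_{\gamma\to\infty}\gamma^d\,E\Big[Q\Big(\sqrt{2\gamma\textstyle\sum_j\alpha_j\mu_j}\Big)\Big]=\frac{1}{2^{2d+1}}\binom{2d}{d}\eta(\boldsymbol\alpha).
$$

We ask for the cost of computing $\eta$ and $P$ as exact rational numbers. A problem is *#P-hard* if every #P function can be computed in polynomial time with an oracle for it. We use Valiant's theorem that the permanent of a 0/1 matrix is #P-hard [12]. Our reductions repeatedly recover a univariate polynomial of polynomial degree by exact interpolation, and they are nested a fixed number of times.

## III. A Hard Average over Independent Variables

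Assign a *charge* $c_u\in\{1,2\}$ to each of $m$ variables, and define

$$
V(\mathbf x)=\prod_{u<v}(x_u-x_v)^{c_uc_v},\qquad Z_{\mathbf c}(\mathbf w)=E\big[V(w_1\varepsilon_1,\dots,w_m\varepsilon_m)\big],
$$

where the $\varepsilon_u$ are independent exponential variables of mean 1. The polynomial $Z_{\mathbf c}$ has integer coefficients and is homogeneous of degree $\sigma=\sum_{u<v}c_uc_v$. Reordering the pairs $(c_u,w_u)$ changes it only by a known sign.

Suppose that the first $R$ variables have charge 1 and rates $1/w_u$ equal to $a_1,\dots,a_R$. Suppose that the other $n$ have charge 2 and rates $b_1,\dots,b_n$. Put $T=R+2n$ and

$$
\mathbf v(x)=(x^k/k!)_{k=0}^{T-1},\qquad \hat{\mathbf v}(s)=(s^{-k-1})_{k=0}^{T-1}.
$$

By the confluent Vandermonde formula, $V$ equals $(-1)^{R(R-1)/2}\prod_{k<T}k!$ times a $T\times T$ determinant. This determinant has a column $\mathbf v(x_u)$ for each charge 1, and the two columns $\mathbf v(x_u),\mathbf v'(x_u)$ for each charge 2. We write it as an exterior product and integrate one variable at a time, a device familiar from multicomponent log-gases [13]. The two integrals needed are

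$$
\int_0^\infty\mathbf v(x)e^{-ax}dx=\hat{\mathbf v}(a),
$$

$$
\int_0^\infty\mathbf v(x)\wedge\mathbf v'(x)\,e^{-bx}dx=\frac12\operatorname*{Res}_{s=0}\,(b-2s)\,\hat{\mathbf v}(s)\wedge\hat{\mathbf v}(b-s).
$$

To verify the second, note that for $k\ne l$

$$
\operatorname*{Res}_{s=0}\frac{b-2s}{s^{k+1}(b-s)^{l+1}}=\frac{(l-k)(k+l-1)!}{k!\,l!\,b^{k+l}} .
$$

This is antisymmetric in $(k,l)$, and it is the $(k,l)$ component of the left side.

The integration leaves the determinant

$$
\det[\hat{\mathbf v}(\lambda_1),\dots,\hat{\mathbf v}(\lambda_T)]=\prod_i\lambda_i^{-T}\prod_{i<j}(\lambda_i-\lambda_j)
$$

at the points $a_1,\dots,a_R,s_1,b_1-s_1,\dots,s_n,b_n-s_n$. Put $W(s)=\prod_{i=1}^R(s-a_i)$ and $z_j=s_j(b_j-s_j)$. The differences between the $a_i$ and the $j$th pair of points give $W(s_j)W(b_j-s_j)$. The difference within that pair is $2s_j-b_j$. The four differences between the $i$th and $j$th pairs multiply to

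$$
Q_{ij}=(z_i-z_j)^2+(b_i-b_j)(b_iz_j-b_jz_i).
$$

For an array $\boldsymbol\omega=(\omega_{jk})$ with $1\le j\le n$ and $0\le k\le2n-2$, define $\Phi(\mathbf b,\boldsymbol\omega)$ by expanding $\prod_{i<j}Q_{ij}$ and replacing each monomial $z_1^{k_1}\cdots z_n^{k_n}$ by $\omega_{1k_1}\cdots\omega_{nk_n}$. Collecting the factors gives

$$
Z_{\mathbf c}=\Big(-\frac12\Big)^{n}\prod_{k<T}k!\,\prod_jb_j\,\prod_ia_i^{1-T}\prod_{i<i'}(a_{i'}-a_i)\;\cdot\;\Phi\big(\mathbf b,\boldsymbol\omega(W)\big), \tag{5}
$$

where

$$
\omega_{jk}(W)=\operatorname*{Res}_{s=0}\,(b_j-2s)^2\,W(s)W(b_j-s)\,[s(b_j-s)]^{k-T}. \tag{6}
$$

Both sides of (5) are rational in the $a_i$, so it holds for all nonzero $a_i$.

The variables of charge 1 affect $\Phi$ only through $W$. With enough of them, the numbers $\omega_{jk}$ can be varied independently, and $\Phi$ then encodes a permanent.

**Theorem 2.** *Computing $Z_{\mathbf c}(1/r_1,\dots,1/r_m)$ is #P-hard, even when the $r_u$ are positive integers written in unary and $c_1/r_1>\cdots>c_m/r_m$.*

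*Proof:* See Appendix B.

## IV. Complexity of the Expectation

The Wishart integral differs from $Z_{\mathbf c}$ in three ways. Its variables all have the same charge, they are ordered, and their differences are squared. We now remove these differences.

*1) Merging eigenvalues.* Let $q_u$ and $r_u$ be positive integers with $q_u\ge2r_u$ for $u=1,\dots,m$, and let $B\ge0$ be an integer. Form a weight vector $\boldsymbol\alpha(h)$ of length $Y=\sum_uq_u+B$ by writing the blocks

$$
\underbrace{1,\dots,1}_{r_u},\ \underbrace{0,\dots,0}_{q_u-2r_u},\ \underbrace{h,\dots,h}_{r_u}\qquad(u=1,\dots,m) \tag{7}
$$

in order, followed by $B$ ones. Only positive $h$ are valid in a PEP, but (2) continues $\Lambda$ to $h>-1$. As $h$ approaches $-1$, the distances between blocks grow while the width of each block stays bounded. Each block then acts as a single variable.

**Theorem 3.** *Let $f=m+(\nu+2B)\sum_uq_u+2\sum_{u<v}q_uq_v$. There are positive numbers $\chi(q,r)$, depending only on $q$ and $r$, such that*

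$$
\lim_{h\downarrow-1}(1+h)^f\Lambda_{Y+\nu,Y}(\boldsymbol\alpha(h))=C_{B+\nu,B}\prod_u\chi(q_u,r_u)\cdot I, \tag{8}
$$

*where*

$$
I=\int_{x_1>\cdots>x_m>0}\prod_ux_u^{(\nu+2B)q_u}e^{-r_ux_u}\prod_{u<v}(x_u-x_v)^{2q_uq_v}\,d\mathbf x. \tag{9}
$$

*Proof:* See Appendix C.

*2) Removing the order and the square.* Take $q_u=qc_u$ for an integer $q$. The integrand of (9) then contains $V^\theta$ with $\theta=2q^2$. When $B$ is large, the variables concentrate at distinct locations, so the ordering has an exponentially small effect. We also show that each normalized coefficient in the expansion for large $B$ is a polynomial in $\theta$ of controlled degree. It can therefore be evaluated at $\theta=1$, although no integer $q$ gives that value. Continuation in this exponent is a classical idea in the theory of the Selberg integral [14]. Here it is carried out by a finite interpolation.

**Theorem 4.** *Fix $\nu\ge0$. For $\mathbf c$ and $\mathbf r$ as in Theorem 2, the number $Z_{\mathbf c}(1/r_1,\dots,1/r_m)$ can be computed in polynomial time from polynomially many integrals (9), with $q_u\ge 2r_u$ and with $q_u$ and $B$ bounded by a polynomial in $m$ and $\max_ur_u$.*

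*Proof:* See Appendix D.

*3) The lower bound.* We can now state the main result.

**Theorem 5.** *Fix $\nu\ge0$ and $p\ge1$. Consider channels with $X-Y=\nu$, and weight vectors $\boldsymbol\alpha\in\{0,1,h\}^Y$ whose first nonzero entry is $\alpha_p=1$, where $h$ is an integer with $1\le h\le XY^2$.*

*(a) Computing $\eta(\boldsymbol\alpha)$ from $\boldsymbol\alpha$ is #P-hard.*

*(b) Computing $P(\gamma,\boldsymbol\alpha)$ from $\boldsymbol\alpha$ and an integer $\gamma$ with $1\le\gamma\le XY^2$ is #P-hard.*

*Proof:* By (4), placing $p-1$ zeros in front of a weight vector multiplies $\eta$ by a known positive factor. So for (a) it suffices to take $p=1$, where $\eta=\Lambda/C_{X,Y}$.

Query the vector (7) for $h=1,\dots,XY^2$. By (3), interpolation gives $\Lambda(\boldsymbol\alpha(h))$ as a rational function of $h$, and hence the left side of (8). For $m=1$ and $B=0$ we have $I=(\nu q_1)!/r_1^{\nu q_1+1}$, so this special case gives $\chi(q_1,r_1)$. We can therefore compute every integral (9) in time polynomial in its parameters. Theorems 4 and 2 now prove (a).

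For (b), the values at $\gamma=1,\dots,XY^2$ determine the polynomial $\tilde\Lambda(\mathbf 1+\gamma\boldsymbol\alpha)$. They therefore determine $P$ as a rational function of $\gamma$, and with it the limit $\eta$. ∎

Since $P(\gamma,k\boldsymbol\alpha)=P(k\gamma,\boldsymbol\alpha)$, the same interpolation proves hardness at any fixed rational $\gamma>0$, for weights in $\{0,k,kh\}$ with integers $k,h\le XY^2$. Also, (3) supplies a denominator of polynomial length for each value. Computing polynomially many correct binary digits is thus as hard as exact evaluation.

The difficulty is not confined to the special vectors (7).

**Theorem 6.** *Fix $\nu\ge0$, and let $X=Y+\nu$. Suppose that a randomized algorithm takes $Y$, $L$, and $\boldsymbol\alpha\in\{1,\dots,L\}^Y$ as input, and runs in time polynomial in $Y$ and $L$. Suppose that, for all $Y$ and $L$, it returns $\eta(\boldsymbol\alpha)$ exactly with probability at least $3/4$ over a uniformly random $\boldsymbol\alpha$ and its own coins. Then every #P function can be computed in randomized polynomial time with bounded error.*

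*Proof:* See Appendix E.

## V. Examples and Tractable Cases

For $N=M=3$, we have $\psi=g_1^2g_2^2(g_1+g_2)^2$ and $C_{3,3}=4$. When $\alpha_1>0$, (2) gives

$$
\eta(\boldsymbol\alpha)=\frac{12A_1^2+18A_1A_2+12A_2^2}{A_1^5A_2^5A_3}.
$$

The vectors $[1\ 0\ 0]$ and $[3\ 0\ 5]$ simulated in [6] have $\eta=42$ and $\eta=7/8748$. For $\boldsymbol\alpha=[1\ h\ 1]$, the formula gives $(1+h)^5\Lambda\to48$ as $h\downarrow-1$. This agrees with (8), in which $\chi(2,1)=2$ and $I=4!$. As a check of (5), take $R=n=1$. Then $\omega_{10}=-2/b+2a(b-a)/b^3$, and (5) returns $2/a^2-2/(ab)+2/b^2$, which is $E[(x_1-x_2)^2]$.

Theorem 5 needs many nonzero weights. Suppose that there are $K$ of them, at the indices $p_1<\cdots<p_K$. Put $p_0=0$, $p_{K+1}=Y+1$, and $\mu_0=\infty$. By Heine's formula for Hankel determinants, $C_{X,Y}$ times the marginal pdf of $\mu_{p_1},\dots,\mu_{p_K}$ is the coefficient of $\prod_{k=1}^Ks_k\prod_{k=0}^Kt_k^{p_{k+1}-p_k-1}$ in

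$$
\det\Big[\sum_{k=1}^Ks_k\,\mu_{p_k}^{\nu+i+j}e^{-\mu_{p_k}}+\sum_{k=0}^Kt_k\int_{\mu_{p_{k+1}}}^{\mu_{p_k}}x^{\nu+i+j}e^{-x}dx\Big]_{i,j=0}^{Y-1}.
$$

This is the generating function method of [10]. The determinant is a polynomial in the $4K+1$ quantities $s_k$, $t_k$, $\mu_{p_k}$, and $e^{-\mu_{p_k}}$. Expanding it and integrating each term as in (2) gives $P$, and then $\eta$, in $X^{O(K)}$ arithmetic operations.

Theorem 5 also needs high precision. Let $\alpha_1>0$ and $X\ge2$, and let $\Psi$ be the maximum of $\psi(\boldsymbol\mu)e^{-\sum_j\alpha_j\mu_j}$ over the ordered cone. Finding $\Psi$ is a convex problem, because the logarithm of this function is concave. We have

$$
\Psi\le\Lambda(\boldsymbol\alpha)\prod_jA_j\le(eX)^Y\Psi .
$$

For the lower bound, integrate only over gaps that exceed those of the maximizer, and use the fact that $\psi$ is nondecreasing in every gap. For the upper bound, homogeneity gives

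$$
\psi\, e^{-(1-1/X)\sum_jA_jg_j}\le(1-1/X)^{-Y(X-1)}\Psi\le e^Y\Psi,
$$

and the remaining exponential integrates to $X^Y/\prod_jA_j$. Hence the coding gain $\eta^{-1/d}$ is determined within a factor $(eX)^{1/X}$.

## VI. Conclusion

The diversity order found by Park and Ayanoglu depends on the weights only through the first nonzero index. We showed that the best constant accompanying it is #P-hard to compute exactly, even with two distinct nonzero weights, and that it is hard on average. Unless #P functions are computable in polynomial time, there is no exact expression for all weights that can be generated and evaluated in polynomial time. In particular, there is no such expression made of polynomially many determinants of polynomial size. Our reduction needs the second nonzero value $h$, and the case of weights in $\{0,1\}$ remains open.

## Appendix A: Proof of Theorem 1

In (1), substitute $\mu_j=x_j/\gamma$ for $j\ge p$. The Jacobian and the factors of $\psi$ that involve only these variables contribute $\gamma^{-d}$. The remaining dependence on $\gamma$ lies in

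$$
\mathbb 1\{\mu_{p-1}>x_p/\gamma\}\;e^{-\sum_{j\ge p}x_j/\gamma}\prod_{i<p\le j}(\mu_i-x_j/\gamma)^2,
$$

where the indicator is absent if $p=1$. This expression is nondecreasing in $\gamma$, and it tends to $\prod_{i<p}\mu_i^{2(Y-p+1)}$. By monotone convergence, the limit is a product of two integrals divided by $C_{X,Y}$. The integral over the $x_j$ is $\Lambda_{X-p+1,Y-p+1}(\alpha_p,\dots,\alpha_Y)$. The other is the normalizing integral for $p-1$ eigenvalues with $\nu$ replaced by $\nu+2(Y-p+1)$, which is $C_{X+Y-p+1,p-1}$. ∎

## Appendix B: Proof of Theorem 2

We use the following form of the Newton iteration argument of Bläser and Jindal [15]; see also [16]. We include a proof because we need bounds on bit length.

**Lemma.** *Let $\phi$ be a polynomial map given by division-free arithmetic formulas with rational constants. Let $\mathbf x_0$ be a rational point at which its Jacobian has full row rank. Let $G$ be a polynomial with rational coefficients and degree at most $\delta$. For any rational $\mathbf y$, one can compute $G(\mathbf y)$ using an oracle for $G\circ\phi$, in time polynomial in $\delta$ and in the lengths of $\phi$, $\mathbf x_0$, $\mathbf y$, and the oracle answers.*

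*Proof:* Compute a right inverse $\Gamma$ of the Jacobian. Then

$$
\phi(\mathbf x_0+\Gamma\boldsymbol\zeta)=\phi(\mathbf x_0)+\boldsymbol\zeta-\mathcal N(\boldsymbol\zeta),
$$

where every term of $\mathcal N$ has degree at least 2. Put $\mathbf y'=\mathbf y-\phi(\mathbf x_0)$. The congruence

$$
\boldsymbol\zeta(t)\equiv t\mathbf y'+\mathcal N(\boldsymbol\zeta(t))\pmod{t^{\delta+1}}
$$

determines the coefficients of $\boldsymbol\zeta(t)=\sum_{i=1}^\delta\boldsymbol\zeta_it^i$ one after another. Each is found by evaluating the formulas on truncated series.

These coefficients have polynomial length. Indeed, since $\phi$ is given by formulas, the coefficients of $\mathcal N$ and the entries of $\mathbf y'$ have a common denominator $U_0$ and a sum of absolute values at most $U\ge1$, both of polynomial length. Unrolling the recursion expresses $\boldsymbol\zeta_i$ as a sum over at most $16^i$ plane trees with fewer than $2i$ vertices each. So its entries have denominators dividing $U_0^{2i}$ and absolute values at most $16^iU^{2i}$.

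The polynomial $G(\phi(\mathbf x_0+\Gamma\boldsymbol\zeta(t)))$ has degree at most $\delta^2\deg\phi$, and we recover it by interpolation. Modulo $t^{\delta+1}$, it equals $G(\phi(\mathbf x_0)+t\mathbf y')$, which has degree at most $\delta$. Truncating and setting $t=1$ gives $G(\mathbf y)$. ∎

Now assume an oracle for the problem in Theorem 2, and let $S$ be an $n\times n$ matrix with 0/1 entries, $n\ge2$.

*1) Arbitrary rates.* We first evaluate $Z_{\mathbf c}(\mathbf w)$ for any nonzero rational $w_u$ written in binary. By homogeneity, we may assume that they are integers. Then $Z_{\mathbf c}(\mathbf w)$ is an integer of absolute value at most $\sigma!\,(2\max_u|w_u|)^\sigma$.

Let $\ell$ be a prime dividing no $w_u$. Choose successively $r_u\in\{1,\dots,m\ell\}$ such that $r_uw_u\equiv1\pmod\ell$ and the ratios $c_u/r_u$ are distinct. This is possible because there are $m$ candidates, and each earlier choice excludes at most one. After sorting the ratios, one oracle call gives

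$$
Z_{\mathbf c}(1/r_1,\dots,1/r_m)\equiv Z_{\mathbf c}(\mathbf w)\pmod\ell .
$$

Polynomially many primes of polynomial magnitude now give $Z_{\mathbf c}(\mathbf w)$ by the Chinese remainder theorem.

*2) Arbitrary $W$.* Put $R=2n^2$, and fix distinct positive integers $b_1,\dots,b_n$. The quantity $\Phi(\mathbf b,\boldsymbol\omega(W))$ is a polynomial of degree at most $2nR$ in the roots $\mathbf a$ of $W$. By (5), we can evaluate it when the roots are rational, distinct, and nonzero. We can then evaluate it at every rational $\mathbf a$ by interpolating along the line $\mathbf a+t(1,2,\dots,R)$, which has at most $R^2$ exceptional points.

Apply the Lemma to the map $\mathbf a\mapsto(W(1),\dots,W(R))$ at $\mathbf a=(1,\dots,R)$, where the Jacobian is diagonal and nonsingular. A monic $W$ of degree $R$ is an affine function of these values, so $\Phi(\mathbf b,\boldsymbol\omega(W))$ has degree at most $2n$ in them. We can therefore evaluate it for every monic rational $W$ of degree $R$.

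*3) Arbitrary $\boldsymbol\omega$.* By (6), the map from the coefficients of $W$ to $\boldsymbol\omega(W)$ is an explicit quadratic map. We claim that its Jacobian has full row rank at $W=s^R$.

Fix $j$ and $k$, and write $b=b_j$ and $l=2n-k$, so that $2\le l\le2n$. The derivative of $\omega_{jk}$ with respect to the coefficient of $s^{R-i}$, for $1\le i\le R$, is

$$
\operatorname*{Res}_{s=0}\,[F(s)+F(b-s)],\qquad F(s)=\frac{(b-2s)^2}{s^{l+i}(b-s)^l}.
$$

Since $F(s)=O(s^{-3})$ at infinity, its residues at $0$ and $b$ sum to zero. Hence $F(s)$ and $F(b-s)$ have the same residue at $0$. The derivative is therefore

$$
2\operatorname*{Res}_{s=0}F(b-s)=2b^{3-2l}\,b^{-i}\,\pi_l(i),
$$

where $\pi_l(i)$ is the coefficient of $s^{l-1}$ in $(1-2s)^2(1-s)^{-l-i}$. This is a polynomial in $i$ of degree exactly $l-1$.

A linear relation among the rows of the Jacobian thus has the form

$$
\sum_{j=1}^nb_j^{-i}\,\Pi_j(i)=0,\qquad i=1,\dots,2n^2,
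$$

where each $\Pi_j$ is a combination of $\pi_2,\dots,\pi_{2n}$ and has degree less than $2n$. The left side satisfies a linear recurrence of order $2n^2$, so it vanishes for all $i\ge1$. The $b_j$ are distinct, so every $\Pi_j$ is zero. The $\pi_l$ have distinct degrees, so the relation is trivial. This proves the claim.

The Lemma, with $G=\Phi(\mathbf b,\cdot)$ and $\delta=n$, now evaluates $\Phi(\mathbf b,\boldsymbol\omega)$ at every rational $\boldsymbol\omega$.

*4) The permanent.* Take $\omega_{jk}=\sum_{l=1}^nS_{jl}\,l^k$ and $b_j=\beta j$. Then $\Phi$ is a polynomial in $\beta$ of degree at most $n(n-1)$. Interpolate it from positive integers $\beta$, and evaluate it at $\beta=0$. There $Q_{ij}=(z_i-z_j)^2$, so the value is

$$
\sum_{l_1,\dots,l_n=1}^n\ \prod_jS_{jl_j}\prod_{i<j}(l_i-l_j)^2=\operatorname{per}(S)\prod_{1\le i<j\le n}(j-i)^2 .
$$

We have computed $\operatorname{per}(S)$ in polynomial time. ∎

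## Appendix C: Proof of Theorem 3

Put $h=-1+\tau$ with $0<\tau\le1$. The partial sums of $\boldsymbol\alpha(h)$ are as follows.

- At the last position of block $u$, the partial sum is $\tau(r_1+\cdots+r_u)$.
- At position $i<q_u$ of block $u$, it is $\min(i,r_u,q_u-i)$ plus a non-negative multiple of $\tau$.
- At the $i$th of the final $B$ positions, it is $i$ plus a non-negative multiple of $\tau$.

Write $\Lambda$ as an integral over the gaps. Substitute $G_u/\tau$ for the gap at the last position of block $u$, and put $x_u=G_u+\cdots+G_m$. These gaps contribute the Jacobian $\tau^{-m}$ and the factor

$$
\exp\Big(-\sum_u(r_1+\cdots+r_u)G_u\Big)=\exp\Big(-\sum_ur_ux_u\Big).
$$

The polynomial $\psi$ is a product of linear factors. Exactly $f-m$ of them, counted with multiplicity, contain one of the rescaled gaps. Multiply each of these by $\tau$, and let $\tau\to0$. If $i$ lies in block $u$, then $\tau\mu_i\to x_u$. Also, $\tau(\mu_i-\mu_j)$ tends to $x_u-x_v$ when $j$ lies in a later block $v$, and to $x_u$ when $j$ is among the final $B$ positions. Together these limits give the integrand of (9).

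Every other factor of $\psi$ involves either the inner gaps of a single block or only the final $B$ gaps. The inner gaps of a block contribute

$$
\chi(q,r)=\int_{(0,\infty)^{q-1}}\prod_{1\le i<j\le q}(g_i+\cdots+g_{j-1})^2\;e^{-\sum_{i=1}^{q-1}\min(i,r,q-i)g_i}\,d\mathbf g ,
$$

which is finite and positive. The final $B$ gaps contribute $\Lambda_{B+\nu,B}(\mathbf 1)=C_{B+\nu,B}$.

The rescaled integrand is at most its polynomial factor at $\tau=1$ times its exponential factor at $\tau=0$. Dominated convergence therefore gives (8). ∎

## Appendix D: Proof of Theorem 4

Assume $m\ge2$. Put $y_u=c_u/r_u$, $r_*=\max_ur_u$, and $\rho=\prod_ur_u$. For an integer $\kappa\ge0$, let the $x_u$ be independent, with densities proportional to $x^{\kappa c_u}e^{-r_ux}$ on $(0,\infty)$. For a positive integer $\theta$, define

$$
J_\theta(\kappa)=E[V(\mathbf x)^\theta].
$$

Our target is $J_1(0)$. Since $E[x_u^k]=(\kappa c_u+1)\cdots(\kappa c_u+k)/r_u^k$, the function $J_\theta$ is a polynomial in $\kappa$ of degree at most $\theta\sigma$. Moreover, $\rho^{\theta\sigma}J_\theta(\kappa)$ is an integer.

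*1) Removing the order.* Take an integer $q\ge2r_*$, and put $q_u=qc_u$, $\theta=2q^2$, and $\kappa=q(\nu+2B)>0$. Let $\mathcal O$ be the event $x_1>\cdots>x_m$. By (9),

$$
E[V^\theta\,\mathbb 1_{\mathcal O}]=I\prod_u\frac{r_u^{\kappa c_u+1}}{(\kappa c_u)!}. \tag{10}
$$

Write $x_u=\kappa y_u(1+\xi_u)$, and put $\epsilon=1/(5r_*)$. The ratio $y_u/y_{u+1}$ exceeds 1 and is a quotient of positive integers not exceeding $2r_*$. Hence

$$
\frac{y_u}{y_{u+1}}\ge1+\frac1{2r_*}\ge\frac{1+\epsilon}{1-\epsilon}.
$$

So $\mathcal O$ holds whenever all $|\xi_u|<\epsilon$.

A gamma variable $G$ with shape $k+1$ and unit rate satisfies $E[e^{s(G-k)}]\le2e^{ks^2}$ for $|s|\le1/2$. Apply this to $G=r_ux_u$, with $k=\kappa c_u$ and $s=\pm\epsilon/2$. The Chernoff bound and a union bound give

$$
\Pr(\mathcal O^c)\le4m\,e^{-\kappa/(100r_*^2)} .
$$

Next, $|V|\le(\sum_ur_ux_u)^\sigma$, and the sum is a gamma variable with shape at most $m(2\kappa+1)$. The Cauchy–Schwarz inequality gives

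$$
\big|J_\theta(\kappa)-E[V^\theta\mathbb 1_{\mathcal O}]\big|\le2\sqrt m\;e^{-\kappa/(200r_*^2)}\,(2m\kappa+m+2\theta\sigma)^{\theta\sigma}.
$$

This is less than $\frac12\rho^{-\theta\sigma}$ for all $\kappa$ above a fixed polynomial in $m$, $r_*$, and $\theta$. For such $\kappa$, rounding (10) to the nearest multiple of $\rho^{-\theta\sigma}$ gives $J_\theta(\kappa)$ exactly. Doing this for $\theta\sigma+1$ consecutive values of $B$ and interpolating gives the whole polynomial $J_\theta$, for $\theta=2q^2$.

*2) Interpolating the exponent.* For every positive integer $\theta$ and every $\kappa>0$,

$$
\frac{J_\theta(\kappa)}{(\kappa^\sigma V(\mathbf y))^\theta}=E\prod_{u<v}(1+L_{uv})^{\theta c_uc_v},\qquad L_{uv}=\frac{y_u\xi_u-y_v\xi_v}{y_u-y_v}. \tag{11}
$$

The first cumulant of $\xi_u$ is $1/(\kappa c_u)$. For $k\ge2$, its $k$th cumulant is $(k-1)!\,(\kappa c_u+1)/(\kappa c_u)^k$. In both cases, the $k$th cumulant is a polynomial in $\kappa^{-1}$ divisible by $\kappa^{-\lceil k/2\rceil}$. By independence, the same holds for the expectation of any homogeneous polynomial of degree $k$ in $\boldsymbol\xi$ whose coefficients do not depend on $\kappa$.

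Expand (11) by the binomial theorem. Its coefficient of $\kappa^{-\sigma}$ is then

$$
\Theta(\theta)=\sum_{\substack{k_{uv}\ge0\\ \sum k_{uv}\le2\sigma}}\ \prod_{u<v}\binom{\theta c_uc_v}{k_{uv}}\cdot[\kappa^{-\sigma}]\,E\prod_{u<v}L_{uv}^{k_{uv}},
$$

where $[\kappa^{-\sigma}]$ extracts a coefficient. The last factor does not depend on $\theta$. Thus $\Theta$ is a polynomial in $\theta$ of degree at most $2\sigma$, and it gives the coefficient for every positive integer $\theta$.

Step 1 and the left side of (11) give $\Theta(2q^2)$ for $q=2r_*,\dots,2r_*+2\sigma$. Interpolation gives $\Theta(1)$. Finally, (11) with $\theta=1$ shows that

$$
Z_{\mathbf c}(1/r_1,\dots,1/r_m)=J_1(0)=V(\mathbf y)\,\Theta(1).
$$

All the values of $q$ and $B$ used are polynomial in $m$ and $r_*$. ∎

## Appendix E: Proof of Theorem 6

We use the self-correction method of Gemmell and Sudan [17]. Let $\boldsymbol\alpha^*$ be an instance of Theorem 5(a) with $p=1$. Take a prime $\ell>6XY^2+100$, set $L=\ell$, and identify $\{1,\dots,\ell\}$ with $\mathbb F_\ell$. By (3) and (4), the assumed algorithm gives $\tilde\Lambda\bmod\ell$ at a uniformly random point of $\mathbb F_\ell^Y$ with probability at least $3/4$.

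Choose $\boldsymbol\zeta,\boldsymbol\zeta'\in\mathbb F_\ell^Y$ independently and uniformly. Run the algorithm, with fresh coins each time, at the points $\boldsymbol\alpha^*+t\boldsymbol\zeta+t^2\boldsymbol\zeta'$ for all nonzero $t\in\mathbb F_\ell$. These points are uniform and pairwise independent. By Chebyshev's inequality, the probability that at least a third of the answers are wrong is at most $27/(\ell-1)<1/3$.

The restriction of $\tilde\Lambda$ to this curve has degree less than $2XY^2\le(\ell-1)/3$. When fewer than a third of the answers are wrong, Berlekamp–Welch decoding recovers it. Its value at $t=0$ is $\tilde\Lambda(\boldsymbol\alpha^*)\bmod\ell$.

Repetition makes the error probability exponentially small. Polynomially many primes of polynomial magnitude then give the integer $\tilde\Lambda(\boldsymbol\alpha^*)$, and hence $\eta(\boldsymbol\alpha^*)$. The result follows from Theorem 5(a). ∎
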